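\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\supp}{\operatorname{supp}}

\title{An elementary proof of the estimation and stability guarantees\\ for multiple autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical group-LASSO can fit several autoregressive processes of different lengths that share an unknown lag. The main theorem of Chakraborty, Lederer and von Sachs (2023) bounds its estimation error and its false discoveries, and asserts that the fitted processes are stable. We prove this theorem, with its constants, from Parseval's identity, one Chernoff bound and the minimizing property of the estimator. We also observe that the theorem's two sample-size conditions cannot hold together. Our proof does not exploit this, because it treats each condition separately. The first alone gives all three assertions. The second alone gives the error bound, stability, and a false-discovery bound that implies the original one for innovation variances up to an explicit level. An example shows that some such restriction is then necessary.
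\end{abstract}

\noindent\emph{MSC2020:} 62M10, 62J07.\\
\emph{Keywords:} LASSO, autoregressive process, hierarchical group norm, stability, sample complexity.

\section{Introduction}

Many data sets consist of several time series that have similar dynamics but were recorded over periods of different lengths. Fitting autoregressive (AR) models to such data involves choosing a lag, estimating the coefficients, and making sure that the fitted models are stable.

Regularized least squares is a natural tool for these tasks. Nardi and Rinaldo \cite{NR} studied the LASSO for a single AR process. Basu and Michailidis \cite{BM} and Kock and Callot \cite{KC} gave finite-sample theories for Gaussian vector autoregressions. Nicholson et al.\ \cite{NWBM} built lag selection into the penalty by using the nested groups of Zhao, Rocha and Yu \cite{ZRY}.

Chakraborty, Lederer and von Sachs \cite{CLS} adapted this penalty to series of unequal lengths. Their Theorem~3.1 is the subject of the present paper. A later journal article on the same problem is \cite{LS}. We have seen only its abstract, so all comparisons and criticisms below concern \cite{CLS}. We know of no independent proof of the theorem.

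\paragraph{Current limitations and our contributions.}
\begin{itemize}
\item[L1] The argument in \cite{CLS} has many layers. It uses a dual-norm estimate, a Hanson--Wright bound on the effective noise, and an oracle inequality with a cone condition. It also needs a restricted eigenvalue bound, which rests on a discretization lemma from \cite{BM} and an extension lemma from \cite{LW}.

\item[C1] We use a single event, on which the sample covariances are entrywise close to their means. On this event one inequality, \eqref{key}, gives both the error bound and a false-discovery bound, and stability follows from the error bound. Two observations make this possible. The sample size assumed in the theorem is so large that entrywise control of the Gram matrix suffices. Moreover, the first group contains every coordinate, so the noise can be measured in the Euclidean norm.

\item[L2] The theorem assumes both a rule \eqref{lag} for the input lag and a lower bound \eqref{size} on the total sample size. These are incompatible, as \eqref{long} shows. Read literally, the theorem is therefore vacuous, and a proof that used both conditions would say nothing about the estimator.

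\item[C2] We never use the two conditions together (Theorem~\ref{strong}). The lag rule alone implies all three assertions, because it makes the estimator vanish. The statistically informative case is \eqref{size} alone. There we obtain the original error bound and stability. We also obtain the original false-discovery bound unless the innovation variances are large, in which case that bound can fail (Appendix~\ref{example}).
\end{itemize}

The individual tools are known. Bounding covariances through the spectral density and then applying concentration of Gaussian quadratic forms is the approach of \cite{BM}. The Chernoff computation is the usual one for weighted chi-square sums; compare \cite{LM}. Entrywise approximation of the Gram matrix appears in \cite[Section~10.1]{GB} and, for autoregressions, in \cite{KC}. Adding the penalty of the error to both sides of the basic inequality is a standard LASSO device \cite{BRT}. The perturbation argument for stability is that of \cite{CLS}. What we add is the shorter route, the count of false discoveries by their lags, and the separation of the hypotheses.

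\subsection*{Organization of the paper}
Section~\ref{prelim} fixes notation. Section~\ref{model} describes the estimator and states the main theorem and its strengthening. Section~\ref{guarantees} derives the guarantees from \eqref{size}, and Section~\ref{algo} derives them from \eqref{lag}. Appendix~\ref{aux} proves the two auxiliary lemmas. Appendix~\ref{example} contains the example, on which no other proof depends.

\section{Preliminaries}\label{prelim}

\subsection{General notations}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_p$ for the $\ell^p$-norm. For $b\in\R^L$ and $0\le k\le L$, the \emph{truncation} $b(k)$ is obtained from $b$ by replacing $b_{k+1},\dots,b_L$ with zeros.

\subsection{Notations for autoregressive processes}
A vector $b\in\R^L$ has the reverse characteristic polynomial $f_b(z)=1-\sum_{j=1}^Lb_jz^j$.

\begin{definition}[Stability]
The vector $b$ is \emph{stable} if $f_b(z)\ne0$ for $|z|\le1$. For $\epsilon\in(0,1)$, it is \emph{$\epsilon$-stable} if $\epsilon\le|f_b(z)|\le\epsilon^{-1}$ for $|z|\le1$.
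\end{definition}

The next two lemmas are proved in Appendix~\ref{aux}.

\begin{lemma}[Covariance bounds]\label{cov}
Let $b$ be $\epsilon$-stable, and let $(X_t)$ be the stationary solution of $X_t=\sum_jb_jX_{t-j}+U_t$, where the $U_t$ are independent $N(0,\sigma^2)$. Then the covariance matrix of any finite block of consecutive $X_t$ has its eigenvalues in $[\sigma^2\epsilon^2,\sigma^2\epsilon^{-2}]$. Moreover, $\|b\|_2\le\epsilon^{-1}$.
\end{lemma}

\begin{lemma}[Gaussian inner products]\label{chernoff}
Let $P,Q\in\R^T$ be jointly Gaussian and centered, each with a covariance matrix of operator norm at most $s^2$. If $0<\ell\le T/16$, then
\[
\mathbb P\Bigl[\,\bigl|\langle P,Q\rangle-\E\langle P,Q\rangle\bigr|>8s^2\sqrt{T\ell}\,\Bigr]\le2e^{-4\ell}.
\]
\end{lemma}

\section{Statistical Model and Estimator}\label{model}

\subsection{Statistical Model}
The setting is that of \cite{CLS}. For $m\in[M]$, let $(X^m_t)$ be the stationary solution of
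\[
X^m_t=\beta^m_1X^m_{t-1}+\dots+\beta^m_LX^m_{t-L}+U^m_t,
\]
where the $U^m_t$, $t\in\mathbb Z$, are independent $N(0,\sigma_m^2)$ with $\sigma_m>0$. Each $\beta_m=(\beta^m_j)_{j\in[L]}$ is $\epsilon$-stable. There is a true lag $L_0\in[L]$ such that $\beta^m_j=0$ for $j>L_0$. We do not need independence between the series.

Series $m$ is observed at the $n_m=L+T_m$ times $1-L,\dots,T_m$. Subscripts $\min$ and $\max$ denote extremes over $m$. Put
\[
D=\sum_mT_m,\qquad C_\sharp=\frac{T_{\max}}{T_{\min}},\qquad \alpha=\min_m\frac{T_m\sigma_m^2}{D}.
\]
Since $MT_{\min}\le D\le MT_{\max}$, we have
\begin{equation}\label{shares}
\frac1{MC_\sharp}\le\frac{T_m}D\le\frac{C_\sharp}M,\qquad
\frac{\sigma_{\min}^2}{MC_\sharp}\le\alpha\le\frac{\sigma_{\max}^2}M.
\end{equation}

Let $U^{(m)}=(U^m_t)_{t\in[T_m]}$ and $X^{(m,j)}=(X^m_{t-j})_{t\in[T_m]}$ for $0\le j\le L$. Let $X^{(m)}$ be the matrix with columns $X^{(m,1)},\dots,X^{(m,L)}$, and let $X$ be block diagonal with blocks $X^{(m)}$. Stacking the vectors $X^{(m,0)}$, $U^{(m)}$ and $\beta_m$ over $m$ gives $y$, $U$ and $\beta$, with $y=X\beta+U$.

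The groups are $\G_l=[M]\times\{l,\dots,L\}$, and $\hat\beta$ denotes any minimizer over $b\in\R^{ML}$ of
\begin{equation}\label{lasso}
\frac1D\|y-Xb\|_2^2+\lambda\N(b),\qquad \N(b)=\sum_{l=1}^L\sqrt{|\G_l|}\,\|b_{\G_l}\|_2.
\end{equation}
A coordinate at lag $j$ lies in exactly $j$ groups. Hence Cauchy--Schwarz gives
\begin{equation}\label{weighted}
\N(b)\ge\sum_l\|b_{\G_l}\|_1=\sum_{m,j}j\,|b^m_j|\ge\|b\|_1.
\end{equation}
Lower bounds of this type also appear in \cite[Appendix~D]{CLS}.

\begin{assumption}[$\beta$-min, as displayed in \cite{CLS}]\label{bmin}
Every nonzero coefficient satisfies $\beta^m_j\ge\lambda$.
\end{assumption}

The text of \cite{CLS} suggests that $|\beta^m_j|\ge\lambda$ is intended. Our proof of Theorem~\ref{main} covers both readings.

\subsection{Estimation Pipeline}
Fix $A\ge1$ and $\delta\in(0,1)$ with $ML/\delta\ge2$. The last condition excludes only $M=L=1$ with $\delta>1/2$, which is not a high-probability regime. Abbreviate
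\[
\ell=\log\frac{ML}\delta,\qquad \zeta=6^{-3}\epsilon^4,\qquad K=1+\epsilon^{-2}+\epsilon^{-4},\qquad T_*=84Ae\,\zeta^{-2}L\ell.
\]
In this notation, the tuning parameter and the error bound of \cite{CLS} are
\begin{align}
\lambda&=24\,\sigma_{\max}^2C_\sharp^{3/2}K\sqrt{\frac{T_*}{DM}},\label{lambda}\\
R&=\frac{27\lambda L_0\sqrt{ML}}{8\alpha\epsilon^2}
=\frac{81(84Ae)^{1/2}LL_0\sigma_{\max}^2C_\sharp^{3/2}K}{\zeta\alpha\epsilon^2}\sqrt{\frac\ell D}.\label{R}
\end{align}

After solving \eqref{lasso}, the pipeline distinguishes two cases, each with its own exponent $a$.
\begin{itemize}
\item \emph{Identical case} (all $\beta_m$ are equal; $a\ge1$). The \emph{fitted vector} is $M^{-1}\sum_m\hat\beta_m$, and $\hat L_0$ is the largest $j$ with $|\hat\beta^1_j|>\lambda$.
\item \emph{General case} ($a\ge2$). The \emph{fitted vectors} are $\hat\beta_1,\dots,\hat\beta_M$, and $\hat L_0$ is the largest $j$ with $\max_m|\hat\beta^m_j|>\lambda$.
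\end{itemize}
If no such $j$ exists, $\hat L_0=0$. The pipeline returns the fitted vectors truncated at $\hat L_0$, whereas the stability proof in \cite{CLS} treats them untruncated. We cover both.

The two sample-size conditions are the lag rule
\begin{equation}\label{lag}
n_{\min}=L+T_*,\quad\text{that is,}\quad T_{\min}=T_*,\tag{L}
\end{equation}
and the lower bound
\begin{equation}\label{size}
D\ge3^9C_\sharp^5K^2\Bigl(\frac{\sigma_{\max}}{\sigma_{\min}}\Bigr)^4\epsilon^{-6}M^aL_0^2L^2\,T_*\log(2L).\tag{D}
\end{equation}
Finally, let $S_\lambda=\{(m,j):|\hat\beta^m_j|>\lambda\}$.

\begin{theorem}[Main Theorem; Theorem 3.1 of \cite{CLS}]\label{main}
Let $\lambda$ be given by \eqref{lambda}. Assume \eqref{lag}, \eqref{size}, Assumption~\ref{bmin}, and $T_{\min}\ge84Ae\zeta^{-2}L_0\log L$. Then, with probability at least $1-\delta$:
\begin{enumerate}
\item $\|\hat\beta-\beta\|_2\le R$;
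\item $|S_\lambda\setminus\supp(\beta)|\le3\sqrt{L_0}\,R/\lambda$;
\item the fitted vectors and their truncations at $\hat L_0$ are stable.
\end{enumerate}
\end{theorem}

The probability $1-\delta$ is at least the one specified in \cite[Theorems 4.9 and 4.10]{CLS}.

By \eqref{shares} and $a\ge1$, condition \eqref{size} implies
\begin{equation}\label{long}
T_{\min}\ge\frac D{MC_\sharp}>L^2T_*,
\end{equation}
which contradicts \eqref{lag}. We therefore prove the following stronger statement, each part of which has satisfiable hypotheses.

\begin{theorem}[One sample-size condition suffices]\label{strong}
Let $\lambda$ be given by \eqref{lambda}.
\begin{enumerate}
\item[(a)] Under \eqref{lag} alone, assertions 1--3 hold with probability at least $1-\delta$.
\item[(b)] Under \eqref{size} alone, the following hold with probability at least $1-\delta$. Assertion 1 is true. The fitted vectors are stable, and under Assumption~\ref{bmin} so are all their truncations. Moreover,
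\begin{equation}\label{fd}
|S_\lambda\setminus\supp(\beta)|\le\tfrac23\,\epsilon\sigma_{\max}R/\lambda,
\end{equation}
which implies assertion 2 whenever $\epsilon\sigma_{\max}\le\frac92\sqrt{L_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{strong}]
Note that $T_*\ge216^2\epsilon^{-8}\ell$. Either condition gives $T_{\min}\ge T_*$, so the event $\mathcal E$ of Proposition~\ref{event} has probability at least $1-\delta$.

For part (b), apply Theorems~\ref{error} and~\ref{stable}. The hypotheses of Theorem~\ref{error} follow from \eqref{long}, and from \eqref{lambda} with $K\ge\epsilon^{-2}$. Part (a) is Proposition~\ref{zero}, and it contains Theorem~\ref{main}.
\end{proof}

\section{Statistical Guarantees}\label{guarantees}

Proposition~\ref{event} is the only probabilistic step. The arguments after it are deterministic.

\subsection{Control of the sample covariances}

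\begin{proposition}[Entrywise concentration]\label{event}
Let $\mathcal E$ be the event that
\[
\bigl|\langle X^{(m,j)},Q\rangle-\E\langle X^{(m,j)},Q\rangle\bigr|\le8\sigma_m^2\epsilon^{-2}\sqrt{T_m\ell}
\]
for all $m\in[M]$, $j\in[L]$ and $Q\in\{U^{(m)},X^{(m,0)},\dots,X^{(m,L)}\}$. If $T_{\min}\ge16\ell$, then $\mathbb P[\mathcal E]\ge1-\delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{cov}, we may apply Lemma~\ref{chernoff} with $s^2=\sigma_m^2\epsilon^{-2}$ to each of the $ML(L+2)$ pairs. Put $r=ML/\delta\ge\max\{2,L\}$. The total failure probability is at most $2ML(L+2)r^{-4}\le4\delta r^{-2}\le\delta$.
\end{proof}

\subsection{Estimation error and false discoveries}

The next result holds for every sufficiently large $\lambda$, with $R$ defined by the first expression in \eqref{R}.

\begin{theorem}[Bounds on the error and the false discoveries]\label{error}
Suppose that $T_{\min}\ge72^2\epsilon^{-8}L^2\ell$ and $\lambda\ge16\sigma_{\max}^2\epsilon^{-2}\sqrt{\ell/(DM)}$. Then, on $\mathcal E$, we have $\|\hat\beta-\beta\|_2\le R$, and \eqref{fd} holds.
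\end{theorem}

\begin{proof}
For all $w\in\R^L$, Lemma~\ref{cov}, the definition of $\mathcal E$ and $\|w\|_1^2\le L\|w\|_2^2$ give
\[
\|X^{(m)}w\|_2^2\ge T_m\sigma_m^2\epsilon^2\|w\|_2^2-8\sigma_m^2\epsilon^{-2}\sqrt{T_m\ell}\,\|w\|_1^2\ge\tfrac89T_m\sigma_m^2\epsilon^2\|w\|_2^2.
\]
Thus $v=\hat\beta-\beta$ satisfies $D^{-1}\|Xv\|_2^2\ge\frac89\alpha\epsilon^2\|v\|_2^2$.

The entries of $X^\top U$ have mean zero, because $U^m_t$ is independent of the past of series $m$. Summing their squares on $\mathcal E$ gives
\[
\frac2D\|X^\top U\|_2\le16\sigma_{\max}^2\epsilon^{-2}\sqrt{L\ell/D}\le\lambda\sqrt{ML}.
\]

Now compare the objective \eqref{lasso} at $\hat\beta$ and at $\beta$, and add $\lambda\N(v)$ to both sides:
\[
\frac1D\|Xv\|_2^2+\lambda\N(v)\le\frac2D\langle X^\top U,v\rangle+\lambda\bigl(\N(\beta)-\N(\hat\beta)+\N(v)\bigr).
\]
A group with $l>L_0$ contributes zero to the last bracket, since $\beta_{\G_l}=0$. Each other group contributes at most $2\sqrt{ML}\|v\|_2$, by the triangle inequality. The right side is therefore at most
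\[
(1+2L_0)\lambda\sqrt{ML}\,\|v\|_2\le3L_0\lambda\sqrt{ML}\,\|v\|_2=\tfrac89\alpha\epsilon^2R\|v\|_2.
\]
Together with the lower bound on $\|Xv\|_2$, this yields
\begin{equation}\label{key}
\lambda\N(v)\le\tfrac89\alpha\epsilon^2\,\|v\|_2\bigl(R-\|v\|_2\bigr).
\end{equation}
The left side is nonnegative, so $\|v\|_2\le R$.

Suppose that there are $k$ false discoveries, and list them by increasing lag. Each lag carries only $M$ coordinates, so the $i$th has lag at least $i/M$. Each of them has $|v^m_j|>\lambda$. By \eqref{weighted},
\[
\N(v)\ge\lambda\sum_{i=1}^k\frac iM\ge\frac{\lambda k^2}{2M}.
\]
The right side of \eqref{key} is at most $\frac29\alpha\epsilon^2R^2$, so $k^2\le\frac49M\alpha\epsilon^2R^2/\lambda^2$. Since $M\alpha\le\sigma_{\max}^2$, this proves \eqref{fd}.
\end{proof}

\subsection{Stability of the estimated AR model}

\begin{theorem}[Stability]\label{stable}
Let $\lambda$ be given by \eqref{lambda}. Suppose that \eqref{size} holds and that $\|\hat\beta-\beta\|_2\le R$. Then the fitted vectors are stable. Under Assumption~\ref{bmin}, so are all their truncations.
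\end{theorem}

\begin{proof}
Insert \eqref{size} and the lower bound on $\alpha$ from \eqref{shares} into \eqref{R}:
\[
LR^2=\frac{3^8\sigma_{\max}^4C_\sharp^3K^2L_0^2L^2T_*}{\alpha^2\epsilon^4D}\le\frac{\epsilon^2M^{2-a}}{3\log(2L)}\le\frac{\epsilon^2M^{2-a}}2.
\]
Let $\hat b$ be a fitted vector and $b$ the corresponding true vector. By Cauchy--Schwarz, $\|\hat b-b\|_1$ is at most $\sqrt L\,R$ in the general case, and at most $M^{-1}\|\hat\beta-\beta\|_1\le\sqrt{L/M}\,R$ in the identical case. In both cases it is at most $\epsilon/\sqrt2$. Hence, for $|z|\le1$,
\[
|f_{\hat b}(z)|\ge|f_b(z)|-\|\hat b-b\|_1\ge\epsilon-\epsilon/\sqrt2>0.
\]

Under Assumption~\ref{bmin}, the entries of $b$ are nonnegative. Also $f_b(1)>0$, since $f_b(0)=1$ and $f_b$ has no zero in $[0,1]$. So $|f_{b(k)}(z)|\ge1-\sum_jb_j=f_b(1)\ge\epsilon$ for every $k$ and $|z|\le1$. The last display therefore applies to $\hat b(k)$ and $b(k)$ as well.
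\end{proof}

\begin{remark}[Truncation with signed coefficients]
The last paragraph is the only place where we use Assumption~\ref{bmin}. For the truncation at $\hat L_0$, it can be dropped if $a\ge2$ and $\epsilon\sigma_{\max}\le1$. Indeed, \eqref{R} and \eqref{shares} then give $\lambda L_0\le\frac8{27}R$. For $j>\hat L_0$ we have $|b_j|\le\lambda+\max_m|v^m_j|$, where $v=\hat\beta-\beta$. Thus
\[
\|\hat b(\hat L_0)-b\|_1\le\sum_j\max_m|v^m_j|+\lambda L_0\le\tfrac{35}{27}\sqrt L\,R<\epsilon.
\]
\end{remark}

\section{Algorithmic Aspects}\label{algo}

The pipeline of \cite{CLS} chooses $L$ by the rule \eqref{lag}. With this choice, the penalty outweighs the signal as well as the noise.

\begin{proposition}[Output under the lag rule]\label{zero}
Let $\lambda$ be given by \eqref{lambda}, and suppose that \eqref{lag} holds. Then, on $\mathcal E$, the only minimizer of \eqref{lasso} is $\hat\beta=0$, and assertions 1--3 of Theorem~\ref{main} hold.
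\end{proposition}

\begin{proof}
By \eqref{lag} and \eqref{shares}, $T_*/D\ge1/(MC_\sharp)$, and so $\lambda\ge24\sigma_{\max}^2\epsilon^{-2}C_\sharp/M$.

By Lemma~\ref{cov}, the entry $\langle X^{(m,j)},X^{(m,0)}\rangle$ of $X^\top y$ has a mean of modulus at most $T_m\sigma_m^2\epsilon^{-2}$. On $\mathcal E$ it deviates from its mean by at most $2T_m\sigma_m^2\epsilon^{-2}$, since $T_m\ge16\ell$. By \eqref{shares},
\[
\frac2D\|X^\top y\|_\infty\le\frac{6\sigma_{\max}^2\epsilon^{-2}C_\sharp}M\le\frac\lambda4.
\]
By \eqref{weighted}, the objective at $b$ exceeds the objective at $0$ by at least
\[
\lambda\N(b)-\frac2D\langle X^\top y,b\rangle\ge\tfrac34\lambda\|b\|_1.
\]
Hence $\hat\beta=0$. Then $S_\lambda$ is empty and every fitted polynomial, truncated or not, equals $1$. This gives assertions 2 and 3. Finally, $\|\beta\|_2\le\sqrt M/\epsilon$ by Lemma~\ref{cov}, and $\sqrt M/\epsilon\le R$ because $\lambda\ge\sigma_{\max}^2/M\ge\alpha$. This gives assertion 1.
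\end{proof}

\section{Conclusion}

The main theorem of \cite{CLS} follows from entrywise concentration of sample covariances, with no dual norms, cones or covering arguments. The proof also separates the roles of the hypotheses. Condition \eqref{size} yields accurate and stable estimates, whereas the rule \eqref{lag} combined with \eqref{lambda} returns zero.

For applications, Theorem~\ref{error} indicates a replacement for that rule: any $L\ge L_0$ with $T_{\min}\ge72^2\epsilon^{-8}L^2\ell$ is admissible, together with a tuning parameter much smaller than \eqref{lambda}. We have not tried to optimize this dependence on $L$.

\appendix

\section{Proofs of Lemmas \ref{cov} and \ref{chernoff}}\label{aux}

\begin{proof}[Proof of Lemma \ref{cov}]
The stationary solution is $X_t=\sum_{k\ge0}\psi_kU_{t-k}$, where $\sum_k\psi_kz^k=1/f_b(z)$. Let $c(z)=\sum_kc_kz^k$ be a real polynomial. The coefficients of $\sum_kc_kX_{t-k}$ with respect to $U_t,U_{t-1},\dots$ are the Taylor coefficients of $c/f_b$. By Parseval's identity,
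\[
\operatorname{Var}\Bigl(\sum_kc_kX_{t-k}\Bigr)=\frac{\sigma^2}{2\pi}\int_0^{2\pi}\frac{|c(e^{i\omega})|^2}{|f_b(e^{i\omega})|^2}\,d\omega.
\]
This lies between $\sigma^2\epsilon^2\sum_kc_k^2$ and $\sigma^2\epsilon^{-2}\sum_kc_k^2$. Likewise,
\[
1+\|b\|_2^2=\frac1{2\pi}\int_0^{2\pi}|f_b(e^{i\omega})|^2\,d\omega\le\epsilon^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{chernoff}]
By scaling, take $s=1$. Write $P=Fg$ and $Q=Gg$, where $g$ is standard Gaussian in $\R^{2T}$. The matrices $F$ and $G$ have operator norm at most $1$. Diagonalizing $(F^\top G+G^\top F)/2$ shows that $W=\langle P,Q\rangle-\E\langle P,Q\rangle$ has the law of $\sum_{i=1}^{2T}\mu_i(g_i^2-1)$, with $|\mu_i|\le1$.

For $|u|\le1/4$,
\[
\log\E e^{u(g_1^2-1)}=-u-\tfrac12\log(1-2u)\le\frac{u^2}{1-2|u|}\le2u^2.
\]
Take $\theta=\sqrt{\ell/T}\le1/4$. Markov's inequality applied to $e^{\pm\theta W}$ gives
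\[
\mathbb P\bigl[\pm W>8\sqrt{T\ell}\,\bigr]\le\exp\bigl(4T\theta^2-8\theta\sqrt{T\ell}\bigr)=e^{-4\ell}.\qedhere
\]
\end{proof}

\section{More on False Discoveries}\label{example}

We show that assertion 2 of Theorem~\ref{main} can fail if \eqref{lag} is weakened to $T_{\min}\ge T_*$ and all other hypotheses are kept. Thus the restriction on $\sigma_{\max}$ in Theorem~\ref{strong}(b) cannot simply be removed.

Take $M$ independent copies of $X_t=\frac12X_{t-2}+U_t$, with $L=L_0=2$, $\epsilon=\frac12$ and $T_m=T$. Fix $A$, $a$ and $\delta$, and give the innovations the variance $\sigma^2=M/(24K\sqrt{T_*})$. Then $\lambda=T^{-1/2}$ and $\alpha=1/(24K\sqrt{T_*})$. The bound $3\sqrt{L_0}R/\lambda$ therefore does not depend on $T$, and it is $O(\sqrt{M\log M})$ as $M\to\infty$.

Fix $M$ and let $T\to\infty$. Condition \eqref{size}, Assumption~\ref{bmin} and both lower bounds on $T_{\min}$ eventually hold. The process has variance $\gamma=\frac43\sigma^2$ and lag-one autocovariance zero, so $X^\top X/T\to\gamma I$ in probability by Lemma~\ref{chernoff}.

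Partial sums of stationary, ergodic, square-integrable martingale differences, divided by $\sqrt T$, converge in law to the centered normal distribution with the variance of one summand \cite{B}. Applied to linear combinations of the entries of $X^\top U$, this shows that $X^\top U/\sqrt T$ converges in law to $N(0,\sigma^2\gamma I)$.

The optimality condition for \eqref{lasso} reads
\[
\frac{X^\top X}T\,\sqrt T(\hat\beta-\beta)=\frac{X^\top U}{\sqrt T}-\frac M2\,\xi,
\]
where $\xi$ is a subgradient of $\N$ at $\hat\beta$. Subgradients of a norm are bounded, so $\sqrt T(\hat\beta-\beta)$ is bounded in probability. The lag-one coordinates belong only to $\G_1$. Hence $\xi^m_1=\sqrt{2M}\,\hat\beta^m_1/\|\hat\beta\|_2$ whenever $\hat\beta\ne0$, and $\xi^m_1\to0$ in probability.

It follows that $(\hat\beta^m_1/\lambda)_{m\in[M]}$ converges in law to $N(0,\frac34I)$. So $|S_\lambda\setminus\supp(\beta)|$ converges in law to a binomial variable with $M$ trials and success probability $\mathbb P[|N(0,\frac34)|>1]>0$. Taking first $M$ and then $T$ large, assertion 2 fails with probability arbitrarily close to one.

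\end{document}
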